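# On randomized classification trees and multinomial logistic regression: depth, $l_0$-based sparsity and range of the logits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate randomized classification trees produce class probabilities through a cascade of logistic splits. Amaldi, Consolo and Manno measure their complexity by the $l_0$ "norm" of the split coefficients, and relate such cascades to multinomial logistic regression. We ask how deep and how large a tree must be to reproduce a multinomial logistic model with $K$ classes within total variation distance $\varepsilon$. We first show that the minimum depth is $(1-\varepsilon)K+O(\ln K)$. We then prove that the minimum $l_0$ "norm" is neither polynomial nor exponential: it equals $K^{(1/2+o(1))\ln K}$, and we determine the second-order term as well. Splits on two logits achieve this value, and dense splits cannot improve on it. The proof also settles, to the same precision, the size of randomized linear decision trees that find the maximum of $K$ numbers. Finally, we show that polynomial size is possible exactly when the range of the logits is polynomial in $K$.

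*Keywords:* Machine Learning, randomized classification trees, sparsity, multinomial logistic regression, linear decision trees

## 1. Introduction

Randomized classification trees [1, 2] send an input vector left or right at each branch node, with a probability given by a logistic function of a linear combination of the features. They therefore return class probabilities as well as a label. The same structure appears in hierarchical mixtures of experts [3] and in the hierarchical softmax [4], where it replaces multinomial logistic regression when there are many classes.

In [5], Amaldi, Consolo and Manno sparsify these trees by penalizing the number of nonzero coefficients, and they bound the VC dimension. For the upper bound they rewrite a cascade of logistic splits as a multinomial logistic regression. The two families are in fact different (see Section 2). This raises the question of whether a tree can at least imitate a multinomial logistic model, and at what price in the sparsity measure of [5].

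The closest earlier work concerns finding the largest of $K$ real numbers. Deterministic trees need depth $K-1$ [6]. In [7] comparison trees are shown to need $2^{K-1}$ leaves, and in [8] an exponential bound is proved for polynomial tests of any fixed degree. For randomized trees the emphasis has been on depth. In [9] depth $O(\ln^2K)$ is obtained with polynomial tests of unbounded degree, in [10] this is extended to inputs with ties, and further depth bounds are given in [11]. In [12] a multinomial distribution is sampled exactly from logistic pairwise comparisons, and the cost is the expected number of comparisons. We are not aware of any superpolynomial lower bound on the size of randomized linear trees for either problem.

In this work we determine the minimum depth and the minimum $l_0$ "norm" $L_\varepsilon(K)$ of a tree that is uniformly $\varepsilon$-close to the multinomial logistic model. The main result is

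$$\ln L_\varepsilon(K)=\frac12\ln^2K+\frac{\Phi^{-1}(1-\varepsilon)}{\sqrt3}\,\ln^{3/2}K+O(\ln K\,\ln\ln K),$$

where $\Phi$ is the standard normal distribution function. For logits confined to $[-R,R]$, the logarithm of the minimum has order $\min\{\ln(KR),\ln^2K\}$.

We use several classical devices: records of a random permutation [13], light edges of a tree [14], widely spaced inputs that turn linear tests into order tests (cf. [15]), and the replacement of a random seed by a short list of samples (cf. [16]).

Section 2 fixes the model and reduces it to deterministic trees. Section 3 deals with depth, Section 4 with sparsity and Section 5 with bounded logits. Section 6 lists what remains open.

## 2. Randomized classification trees and the multinomial logistic model

Let $\sigma(u)=1/(1+e^{-u})$. A Multivariate Randomized Classification Tree (MRCT) is a finite binary tree in which branch node $t$ sends the input $z$ to the left with probability $\sigma(a_t^Tz-b_t)$, and each leaf carries a distribution on the classes $1,\dots,K$. We write $f_k(z)$ for the probability that the tree outputs class $k$.

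A branch node is *active* if $a_t\ne0$. The local sparsity term of [5] is $\|a\|_0=\sum_t\|a_t\|_0$, the total number of nonzero coefficients. It is at least the number of active nodes.

In [1, 2, 5] the trees are maximal, the parameters lie in $[-1,1]$, and a common factor $\gamma$ sets the steepness. Any MRCT can be put in that form by adding inactive nodes and taking $\gamma$ large. This changes neither $f$, nor the depth, nor $\|a\|_0$.

The multinomial logistic model assigns to the logits $z\in\mathbb R^K$ the probabilities

$$s_k(z)=\frac{e^{z_k}}{\sum_{j=1}^Ke^{z_j}}.$$

When the logits are affine in the features, so is every log-ratio $\ln(s_k/s_j)$. Cascades lack this property. With a fair coin at the root, a split $\sigma(x)$ at one child and a fair coin at the other, two of the leaves have log-ratio $\ln(2\sigma(x))$.

The *error* of a tree at $z$ is the total variation distance

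$$\max_{I\subseteq\{1,\dots,K\}}\ \sum_{k\in I}\big(s_k(z)-f_k(z)\big).$$

Let $D_\varepsilon(K)$ and $L_\varepsilon(K)$ be the minimum depth and the minimum of $\|a\|_0$ among MRCTs with error at most $\varepsilon$ on all of $\mathbb R^K$. Define $L_\varepsilon(K,R)$ in the same way for $[-R,R]^K$.

Throughout, $\varepsilon\in(0,1)$ is fixed, $K$ is large, implicit constants depend only on $\varepsilon$, and

$$\lambda=\ln K.$$

Here the features are the logits themselves. For a general model $z=Ux+v$, our upper bounds on the depth and on the number of nodes carry over by substitution. The lower bounds of Sections 3 and 4 carry over whenever $U$ has rank $K$.

Note that it is the probabilities that are costly. A tree can choose $k$ uniformly, output it with probability $\sigma(z_k)$, and otherwise output a uniform class. It has $\|a\|_0=K$ and the same most probable class as $s$.

The lower bounds rest on two reductions.

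**Observation 1.** *An MRCT with $n$ active nodes is a mixture of deterministic trees with at most $n+1$ leaves, whose tests have the form $a_t^Tz>b$ with $a_t\neq0$.*

Indeed, draw in advance a label for each leaf and an independent standard logistic variable $\zeta_t$ for each branch node. Go left at $t$ when $a_t^Tz>b_t+\zeta_t$. Inactive nodes then have a constant outcome and can be removed.

A *ranking* is a permutation $\pi$, where $\pi(r)$ is the class of rank $r$ and rank 1 is the best. In a *ranking tree*, each branch node $t$ has a set $U_t$ of classes, divided into two nonempty parts, one for each child. A ranking moves to the child whose part contains the worst-ranked member of $U_t$. Each leaf has a single label.

**Observation 2.** *Suppose an MRCT of depth $D$ with $n$ active nodes has error at most $\varepsilon$ on $\mathbb R^K$. Then some ranking tree, of depth at most $D$ and with at most $n+1$ leaves, outputs $\pi(1)$ for at least a fraction $1-\varepsilon$ of the rankings.*

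To see this, set $z_{\pi(r)}=-M^r$ and let $M\to\infty$, so that $s_{\pi(1)}(z)\to1$. At an active node, $a_t^Tz-b_t\to\pm\infty$. The sign is opposite to that of the coefficient of the worst-ranked class in the support of $a_t$. The limiting tree thus outputs $\pi(1)$ with probability at least $1-\varepsilon$, for every $\pi$. Fix the random choices at inactive nodes and at leaves so as to maximize the fraction of successes, and remove the nodes whose outcome is constant.

Finally, at each branch node of a deterministic tree, call *light* the edge to the child with fewer leaves below it, breaking ties arbitrarily. The other edge is *heavy*. The *light nodes* of a leaf are those at which the path to that leaf takes the light edge. In a tree with at most $N$ leaves, each leaf has at most $\log_2N$ light nodes.

## 3. Minimum depth

A tree of depth $\lceil\log_2K\rceil$ has a leaf for every class. The next result implies that its worst-case error nevertheless tends to 1.

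**Proposition 1.** *For large $K$,*
$$(1-\varepsilon)K-1\le D_\varepsilon(K)\le(1-\varepsilon)K+4\log_2K+4 .$$

*Proof.* For the lower bound, by Observation 2 it suffices to show that a ranking tree of depth $D$ succeeds on at most a fraction $(D+1)/K$ of the rankings.

Along the path of $\pi$, write down the worst-ranked member of each $U_t$. This transcript determines the leaf. Fix a transcript, let $B$ be the set of classes in it, so that $|B|\le D$, and let $i$ be the label of its leaf. The rankings with this transcript are described by conditions of the form "$b$ is worse than $u$", with $b\in B$. Let $n_j$ be the number of these rankings with $\pi(1)=j$. If $i\in B$ then $n_i=0$, so assume $i\notin B$.

Take $j\notin B\cup\{i\}$ and a ranking counted by $n_i$. Redistribute the ranks held by $B\cup\{i,j\}$, giving rank 1 to $j$ and keeping the relative order of $B\cup\{i\}$. No member of $B$ improves, and no class outside $B\cup\{i\}$ gets worse. Hence all the conditions still hold.

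Given the new ranking, the old one is determined by the former rank of $j$, which has $|B|+1$ possible values. Therefore $n_j\ge n_i/(|B|+1)$, and

$$\sum_jn_j\ge n_i\Big(1+\frac{K-|B|-1}{|B|+1}\Big)\ge \frac{K}{D+1}\,n_i .$$

Summing over transcripts proves the lower bound.

For the upper bound, put $k=\lceil(1-\varepsilon)K\rceil+3$. Let $S$ be a uniform set of $k$ classes, and let $g$ be an independent vector of independent standard Gumbel variables. Recall that $z+g$ has its largest entry at $i$ with probability $s_i(z)$ [17].

Let $E(z,I)$ be the event that some $i\in I\cap S$ satisfies $z_i+g_i>z_j+g_j+1/K$ for all $j\ne i$. Then

$$\mathbb P(E(z,I))\ge\frac kK\,e^{-1/K}\sum_{i\in I}s_i(z)\ge\sum_{i\in I}s_i(z)-\varepsilon+\frac2K .$$

Draw $m$ independent pairs $(S,g)$, where $m$ is the power of two in $[K^4,2K^4)$. On any $2m$ pairs, the events $E(z,I)$ are determined by $I$ and by at most $2mK^2$ affine inequalities in $z$. They therefore induce at most $\Pi=e^{O(K\lambda)}$ subsets. By the Vapnik–Chervonenkis inequality [18], the probability that some frequency deviates from its mean by more than $1/K$ is at most $4\Pi e^{-m/(8K^2)}<1$. Fix a sample with no such deviation.

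The tree selects one of the $m$ pairs with fair coins. It then runs through $S$, replacing the current leader $c$ by the next class $i$ with probability $\sigma\big(2K\lambda(z_i+g_i-z_c-g_c)\big)$, and outputs the last leader. On $E(z,I)$, the best class loses any given comparison with probability at most $K^{-2}$, so the output is in $I$ with probability at least $1-1/K$. The error is thus at most $\varepsilon$, and the depth is $\log_2m+k-1$. ∎

## 4. Minimum $l_0$ "norm"

By Proposition 1, a maximal tree with error at most $\varepsilon$ has exponentially many nodes. We now determine how many of them must be active. Define

$$G(w)=\Phi\Big(\frac{w-\lambda^2/2}{\sqrt{\lambda^3/3}}\Big),\qquad w_\varepsilon=\frac{\lambda^2}{2}+\Phi^{-1}(1-\varepsilon)\sqrt{\frac{\lambda^3}{3}},$$

so that $G(w_\varepsilon)=1-\varepsilon$.

**Proposition 2.** *We have*
$$\ln L_\varepsilon(K)=w_\varepsilon+O(\lambda\ln\lambda).$$
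*The lower bound already holds for the number of active nodes. The upper bound holds for the total number of nodes of a tree whose active splits all have the form $\sigma(z_i-z_j-b)$.*

Both halves of the proof lead to weighted sums of independent Bernoulli variables. Put $r_0=\lceil\lambda\rceil$.

**Observation 3.** *Let $X_2,\dots,X_K$ be independent Bernoulli variables with $\mathbb P(X_r=1)=1/r$. The distribution functions of*
$$W=\sum_{r=2}^KX_r\ln r\qquad\text{and}\qquad W'=\sum_{r=r_0}^KX_r\ln\frac Kr$$
*both differ from $G$ by $O(\ln\lambda/\sqrt\lambda)$, uniformly.*

Indeed, comparison with integrals shows that both sums have mean $\lambda^2/2+O(\lambda\ln\lambda)$ and variance $\lambda^3/3+O(\lambda^2\ln\lambda)$. The summands are at most $\lambda$. By the Berry–Esseen theorem, each distribution function is within $O(\lambda^{-1/2})$ of the normal one with the same mean and variance. Passing from these normal laws to $G$ costs $O(\ln\lambda/\sqrt\lambda)$.

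The function $G$ is also the Erdős–Turán limit law for the logarithm of the order of a random permutation [19].

We will use twice the bound

$$\sum_{Q\subseteq\{2,\dots,K\}}\ \prod_{r\in Q}\frac1r=\prod_{r=2}^K\Big(1+\frac1r\Big)\le K. \tag{1}$$

### 4.1. Lower bound

The idea is that a tree which finds the best class also identifies the class of rank $r$, with probability $1/r$ for each $r$, and that this information can be read from the leaf.

*Proof of the lower bound in Proposition 2.* Take the ranking tree of Observation 2, and let $N$ be its number of leaves. We may assume $\ln N\le\lambda^2$.

For a branch node $t$, let $e(t)$ be the smallest class in the part of $U_t$ attached to the light edge. For a leaf $\ell$, let $E_\ell$ be the set of the classes $e(t)$ over its light nodes $t$. Then $|E_\ell|\le h:=2\lambda^2$.

Let $\pi$ be uniform, and reveal it from the worst class upwards. Let $\mathcal F_r$ be the information given by $\pi(r+1),\dots,\pi(K)$. It determines the set $A_r=\{\pi(1),\dots,\pi(r)\}$ and the outcome of every test with $U_t\not\subseteq A_r$. Hence it determines the node

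$$t_r=\text{the first node on the path of $\pi$ that is a leaf or has }U_t\subseteq A_r .$$

Let $\mathcal B$ be the event that $t_{r_0}$ is a branch node. Given $\mathcal F_{r_0}$, the best class is uniform on $A_{r_0}$. If $t_{r_0}$ is a leaf, the conditional probability of success is therefore at most $1/r_0$. Thus

$$\mathbb P(\mathcal B)\ge1-\varepsilon-1/r_0 . \tag{2}$$

For $r_0\le r\le K$, put $e_r=e(t_r)$ if $t_r$ is a branch node, and $e_r=\min A_r$ otherwise. Let $X_r$ be the indicator of $\pi(r)=e_r$.

The class $e_r$ belongs to $A_r$ and is determined by $\mathcal F_r$, as are $X_{r+1},\dots,X_K$. Given $\mathcal F_r$, the class $\pi(r)$ is uniform on $A_r$. So, whatever the tree, the $X_r$ are independent and $\mathbb P(X_r=1)=1/r$. Put $J=\{r\ge r_0:X_r=1\}$ and $W'=\sum_{r\in J}\ln(K/r)$.

On $\mathcal B$, every $t_r$ with $r\ge r_0$ is a branch node. If moreover $r\in J$, then $e(t_r)=\pi(r)$ is the worst member of $A_r$, hence of $U_{t_r}$, and the path takes the light edge at $t_r$. Consequently,

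$$\text{on }\mathcal B,\text{ the leaf $\ell$ reached by $\pi$ satisfies }\ \pi(J)\subseteq E_\ell. \tag{3}$$

Set $w=\ln N+3\lambda\ln h+2\lambda$. Let $\mathcal Q$ be the family of sets $Q\subseteq\{r_0,\dots,K\}$ with $|Q|\le3\lambda$ and $\sum_{r\in Q}\ln(K/r)>w$. For a fixed leaf $\ell$ and a fixed $Q\in\mathcal Q$,

$$\mathbb P\big(\pi(Q)\subseteq E_\ell\big)\le\Big(\frac hK\Big)^{|Q|}=h^{|Q|}\prod_{r\in Q}\frac rK\prod_{r\in Q}\frac1r\le h^{3\lambda}e^{-w}\prod_{r\in Q}\frac1r .$$

Summing over $\ell$ and $Q$, and using (1) and (3), we obtain

$$\mathbb P(\mathcal B\text{ and }J\in\mathcal Q)\le NKh^{3\lambda}e^{-w}=1/K.$$

The mean and the variance of $|J|$ are at most $\lambda$, so $\mathbb P(|J|>3\lambda)=O(1/\lambda)$. By Observation 3,

$$\mathbb P(\mathcal B)\le\mathbb P(W'\le w)+O(1/\lambda)\le G\big(\ln N+O(\lambda\ln\lambda)\big)+O\big(\ln\lambda/\sqrt\lambda\big). \tag{4}$$

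Since $\Phi^{-1}$ is Lipschitz near $1-\varepsilon$, inequalities (2) and (4) give $\ln N\ge w_\varepsilon-O(\lambda\ln\lambda)$. The original MRCT has at least $N-1$ active nodes. ∎

### 4.2. Upper bound

We start with the case in which the largest logit is approximately known. A slowly descending threshold is then enough.

**Proposition 3.** *Let $R\ge0$ and $0<\delta\le1/2$. There is an MRCT with $O(K(R+\lambda)\delta^{-2})$ nodes, and with splits of the form $\sigma(z_k-b)$, whose error is at most $2\delta$ at every $z$ with $|\max_kz_k|\le R$.*

*Proof.* A *round* with threshold $b$ visits $k=1,\dots,K$ in turn, and stops with output $k$ with probability $\sigma(z_k-b)$. Let $b_0=R+\ln(K/\delta)$. The tree performs $m=\lceil e/\delta^2\rceil$ rounds with each of the thresholds $b_0,b_0-1,\dots,b_0-\lceil2R+\lambda\rceil$, in this order. If it never stops, it outputs class 1.

Write $o_k=e^{z_k-b}$ and $\Lambda=\sum_ko_k$, so that $o_k/\Lambda=s_k(z)$. We have $\Lambda\le\delta$ at the first threshold and $\Lambda\ge\delta$ at the last. Hence some threshold has $\delta/e<\Lambda\le\delta$.

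A round ends without stopping with probability $\prod_k(1+o_k)^{-1}\le(1+\Lambda)^{-1}$. The tree therefore gets past that threshold with probability at most $(1+m\delta/e)^{-1}\le\delta$.

In every round up to that point, the probability of stopping is at most $\Lambda$, while the probability of stopping at $k$ is $o_k\prod_{i\le k}(1+o_i)^{-1}\ge o_ke^{-\delta}$. It follows that $f_k(z)\ge(1-\delta)e^{-\delta}s_k(z)\ge(1-2\delta)s_k(z)$ for every $k$. ∎

In general, we first locate the largest logit by a scan in random order. Such a scan is long, but its leader rarely changes, so few of its possible histories need to be kept.

*Proof of the upper bound in Proposition 2.* By Observation 3, we can choose $w=w_\varepsilon+O(\lambda\ln\lambda)$ with $\mathbb P(W>w)\le\varepsilon-4/\lambda$. For an ordering $\rho$ of the classes, define a tree $T_\rho$ as follows.

1. Start with the leader $c=\rho(1)$. At step $r=2,\dots,K$, replace the leader by $\rho(r)$ with probability $\sigma(z_{\rho(r)}-z_c-6\lambda)$.
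2. Let $Q$ be the set of steps at which a replacement has occurred. Abort, with output 1, as soon as $\sum_{r\in Q}\ln r>w+\lambda$.
3. After step $K$, apply the tree of Proposition 3 to the vector $(z_k-z_c)_k$, with $R=8\lambda$ and $\delta=1/\lambda$.

By (1), at most $K^2e^w$ sets $Q$ satisfy $\prod_{r\in Q}r\le Ke^w$. A branch node of the scan is determined by its step and by the current set $Q$. So $T_\rho$ has at most $K^{O(1)}e^w$ nodes.

Fix $z$, and consider the scan without the abort rule. Call a step *irregular* if it replaces the leader although $z_{\rho(r)}\le z_c+4\lambda$, or keeps it although $z_{\rho(r)}\ge z_c+8\lambda$. Each step is irregular with probability at most $\sigma(-2\lambda)\le K^{-2}$.

Suppose that no step is irregular. Then all the logits seen so far are always below $z_c+8\lambda$, so Proposition 3 applies at the end. Just after a replacement they are even below $z_c+4\lambda$, because the leader has gained more than $4\lambda$. The next leader therefore exceeds all of them.

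Let $\pi$ be a ranking that sorts $z$, with ties broken arbitrarily. Call a step $r\ge2$ a *record* if $\rho(r)$ is better in $\pi$ than $\rho(1),\dots,\rho(r-1)$. Let $W(\rho,\pi)$ be the sum of $\ln r$ over the records.

We have just seen that, for consecutive replacement steps $r<r'$, the interval $(r,r']$ contains a record. Every replacement except the last can thus be charged to a distinct later record, and

$$\sum_{r\in Q}\ln r\le W(\rho,\pi)+\lambda .$$

If $W(\rho,\pi)\le w$, a scan with no irregular step is therefore not aborted. In that case $T_\rho$ has error at most $1/K+2/\lambda$ at $z$.

For fixed $\pi$ and uniform $\rho$, the record indicators are independent with means $1/r$ [13]. So $W(\rho,\pi)$ has the law of $W$. Draw $m$ independent orderings, where $m$ is the power of two in $[K^2,2K^2)$. Since $K!\,e^{-2m/\lambda^2}<1$, Hoeffding's inequality gives a sample in which, for every $\pi$, at most a fraction $\varepsilon-3/\lambda$ of the orderings have $W(\rho,\pi)>w$.

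The final tree selects one of these orderings with fair coins and runs $T_\rho$. Its error is at most $\varepsilon-3/\lambda+1/K+2/\lambda\le\varepsilon$. It has at most $K^{O(1)}e^w$ nodes, each with at most two nonzero coefficients. ∎

### 4.3. Maximum finding and mixtures of experts

The same arguments give the randomized counterpart of the exponential bounds in [7, 8]. They also apply to the two-class mixtures of experts with which MRCTs are compared in [5].

**Proposition 4.** *(i) Let $N$ be the least integer for which some distribution over linear decision trees with at most $N$ leaves finds the largest of any $K$ distinct reals with probability at least $1-\varepsilon$. Then $\ln N=w_\varepsilon+O(\lambda\ln\lambda)$, and comparison trees attain this bound.*

*(ii) Let $\varepsilon<1/2$. Every mixture of $K$ binary logistic experts with a multinomial logistic gate is uniformly $\varepsilon$-close to a two-class MRCT with at most $K^{(1/2+o(1))\ln K}$ active nodes. For some mixtures this many are necessary.*

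*Proof.* (i) The limit in Observation 2 can be taken in each tree of the distribution, and bounded convergence gives a ranking tree with success probability at least $1-\varepsilon$. Section 4.1 then gives the lower bound. For the upper bound, scan in uniform random order with exact comparisons, and abort when $\sum_{r\in Q}\ln r>w$, with $w$ as in Section 4.2. The replacements are now exactly the records.

(ii) For the upper bound, put expert $k$ in place of each leaf labelled $k$ in the tree of Section 4.2.

For the lower bound, fix $\eta>0$ with $\varepsilon+\eta<1/2$. Take the gate $s(z)$ and constant experts, equal to $1-\eta$ for $k\le K/2$ and to $\eta$ otherwise. As in Observation 2, we obtain a ranking tree that decides whether $\pi(1)\le K/2$ with probability at least $1-\varepsilon-\eta$.

When $t_{r_0}$ is a leaf, the conditional probability of success is at most the larger of the proportions of the two kinds of classes in $A_{r_0}$. This quantity has mean $1/2+o(1)$. Hence $\mathbb P(\mathcal B)\ge1/2-\varepsilon-\eta-o(1)$. Inequality (4) does not depend on the labels of the leaves, and it gives $\ln N\ge\lambda^2/2-O(\lambda^{3/2})$. ∎

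## 5. Bounded logits

Section 4.1 uses arbitrarily large logits, whereas Proposition 3 gives a small tree when the logits are moderate. We now show that, for every range, the better of our two constructions is optimal up to a constant factor in the exponent.

**Proposition 5.** *Uniformly for $R\ge2\ln K$, we have $L_\varepsilon(K,R)=O(KR)$ and*
$$\ln L_\varepsilon(K,R)=\Theta\big(\min\{\ln(KR),\ \ln^2K\}\big).$$
*In particular, $L_\varepsilon(K,R)$ is polynomially bounded in $K$ if and only if $R$ is.*

*Proof.* The upper bounds follow from Propositions 2 and 3. For the lower bound, take an MRCT with error at most $\varepsilon$ on $[-R,R]^K$, and put $N=\|a\|_0+1$.

Suppose feature $k$ appears in no split. Comparing the origin with $R$ times the $k$-th unit vector gives $f_k(0)\ge1-\varepsilon-1/K$. This can hold for only $O(1)$ classes, so $N\ge K/2$.

It remains to prove that $\min\{\ln R,\lambda^2\}=O(\ln N)$. We may assume $R\ge N^8$ and $\ln N\le\lambda^2$. Set

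$$\delta=\frac{1-\varepsilon}{50},\qquad q=\Big\lceil\frac{1000}\delta\Big\rceil,\qquad m=\Big\lfloor\min\Big\{\frac{\ln R}{8\lambda},\frac{\lambda}{2\ln q}\Big\}\Big\rfloor,\qquad k=\Big\lceil\frac{6\ln N}\lambda\Big\rceil .$$

Then $q^m\le\sqrt K$, $R\ge N^4K^{4m}$ and $K^{-k/2}\le N^{-3}$. Since $k\lambda=O(\ln N)$, it suffices to show that $m=O(k)$, and we may assume $m\ge2$.

We use a random input with $m$ nested scales. On a constant fraction of them, the tree must either single out a class of that scale or place a hyperplane very accurately. It cannot afford to do either $k$ times.

**The input.** Let $A_0\supset A_1\supset\dots\supset A_m$ be a uniform random chain of sets of classes with $|A_j|=q^{m-j}$, and put $A_{m+1}=\emptyset$. The classes in $A_j\setminus A_{j+1}$ have *level* $j$. Independently, draw $g_0,\dots,g_{m-1}$ uniformly from $[3,4]$ and $\xi_1,\dots,\xi_K$ uniformly from $[-1,1]$. With $H_j=K^{m-j}$ and $\theta_j=\sum_{l<j}H_lg_l$, define

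$$z_i=\theta_j+H_j\xi_i\quad\text{if $i$ has level }j,\qquad z_i=\frac R3(\xi_i-2)\quad\text{if }i\notin A_0 .$$

Then $|z_i-\theta_j|\le5H_j$ for all $i\in A_j$, and $z\in[-R,R]^K$. The logit of the only class $i^*$ in $A_m$ exceeds all the others by at least $2K-1$.

By Observation 1, some deterministic tree with at most $N$ leaves outputs $i^*$ with probability at least $1-\varepsilon-o(1)$. Write its tests as $a_t^Tz>b_t$, with $\|a_t\|_\infty=1$.

**Step 1: removing coefficients.** Let $\eta=N^{-2}K^{-m-1}$ and $U_t=\{i:|a_{it}|>\eta\}$. We replace $a_t$ by a vector $\tilde a_t$ that depends on $A_0$. We distinguish two cases.

(i) If $U_t\subseteq A_0$, set to zero the coefficients in $A_0\setminus U_t$. This changes $a_t^Tz$ by at most $5K^{m+1}\eta=5/N^2$. Take $i$ with $|a_{it}|=1$. Given everything except $\xi_i$, the variable $a_t^Tz$ is uniform on an interval of length at least 2. So the outcome of the test changes with probability at most $5/N^2$.

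(ii) Otherwise, set to zero all the coefficients in $A_0$. This changes $a_t^Tz$ by at most $5K^{m+1}$. Take $i\in U_t\setminus A_0$. The corresponding interval has length at least $2\eta R/3$. So the outcome changes with probability at most $15K^{m+1}/(\eta R)\le15/N^2$.

The modified tree has the same shape and the same light edges, and it still succeeds with probability at least $1-\varepsilon-o(1)$. We use it from now on.

**Step 2: few levels are named.** For a leaf $\ell$, let $V_\ell$ be the union of the sets $U_t$ over those light nodes $t$ of $\ell$ for which $U_t\subseteq A_0$. Call level $j$ *named* if, for the leaf $\ell$ reached by $z$, the set $V_\ell$ contains a class of level $j$.

Each leaf has at most $N$ subsets of light nodes. So every $V_\ell$ belongs to a fixed family of at most $N^2$ sets. A fixed set with at least $k$ elements is contained in $A_0$ with probability at most $K^{-k/2}\le N^{-3}$. Hence, with probability at least $1-1/N$, fewer than $k$ levels are named.

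**Step 3: few levels are located.** Let $\mathcal F_j$ be the information given by $A_0,\dots,A_j$, by $g_0,\dots,g_{j-1}$, and by the $\xi_i$ with $i\notin A_j$. It determines the vector $\bar z^j$ that equals $z$ outside $A_j$ and equals $\theta_j$ on $A_j$.

Put $S_{tj}=\sum_{i\in A_j}\tilde a_{it}$. For $1\le j<m$, call node $t$ *$j$-close* if

$$S_{tj}\ne0\qquad\text{and}\qquad|\tilde a_t^T\bar z^j-b_t|\le5H_j|S_{tj}| .$$

Call level $j$ *located* if the leaf reached by $z$ has a $j$-close light node.

Whether $t$ is $j$-close is determined by $\mathcal F_j$. Given all the variables defining $\mathcal F_j$ except $g_{j-1}$, the quantity $\tilde a_t^T\bar z^j$ is uniform on an interval of length $KH_j|S_{tj}|$. So, given $\mathcal F_{j-1}$, node $t$ is $j$-close with probability at most $10/K$.

By successive conditioning, a fixed leaf has close light nodes for $k$ different levels with probability at most

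$$\Big(\frac{10\,m\log_2N}{K}\Big)^k\le K^{-k/2}\le N^{-3}.$$

Hence, with probability at least $1-1/N$, fewer than $k$ levels are located.

**Step 4: each level $1\le j<m$ is named or located with probability at least $\delta^2/2$.** Given $\mathcal F_j$, the class $i^*$ is uniform on $A_j$. If some leaf has conditional probability above $1-\delta$, the conditional probability of success is at most $\delta+1/q\le2\delta$. Therefore, with probability at least $1-\varepsilon-2\delta-o(1)\ge\delta$, there is no such leaf. Condition on an outcome of $\mathcal F_j$ of this kind.

Call a node *open* if $\tilde a_t$ has a nonzero coefficient in $A_j$. By Step 1, the classes carrying such coefficients belong to $U_t$, and $U_t\subseteq A_0$. The outcomes of all the other nodes are known.

Consider the path from the root that takes the heavy edge at open nodes and follows the known outcome elsewhere. The input leaves this path with probability at least $\delta$, and it can do so only through the light edge of an open node. We again distinguish two cases.

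(i) The input leaves at one particular node $t$ with probability at least $\delta$. Pick $i\in A_j$ with $\tilde a_{it}\ne0$. This class has level $j$ except with probability $1/q\le\delta/2$. So level $j$ is named with probability at least $\delta/2$.

(ii) Otherwise, the path has an initial segment that the input leaves with probability between $\delta$ and $2\delta$. We claim that if the input leaves at a node $t$ of this segment, and level $j$ is not named, then $t$ is $j$-close. The level is then named or located with probability at least $\delta$.

To prove the claim, fix an open node $t$ of the segment. An input on the light side of its hyperplane leaves the path at $t$ or earlier. So the light side has probability at most $2\delta\le0.04$.

Put $y_i=(z_i-\theta_j)/H_j$ for $i\in A_j$. The light side has the form $u^Ty>\beta$ or $u^Ty\ge\beta$, where $u$ is a multiple of the restriction of $\tilde a_t$ to $A_j$ and $\|u\|_2=1$. With $S=\sum_iu_i$, being $j$-close means that $S\ne0$ and $|\beta|\le5|S|$.

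We have $y_i=\xi_i$ outside $A_{j+1}$, and $|y_i-g_j|\le5/K$ on $A_{j+1}$. Hence

$$|u^Ty-Y-Z|\le\frac5{\sqrt K},\qquad\text{where}\quad Y=\sum_{i\in A_j}u_i\xi_i,\quad Z=\sum_{i\in A_{j+1}}u_i(g_j-\xi_i).$$

The variable $Y$ is symmetric, with $\mathbb EY^2=1/3$ and $\mathbb EY^4\le1/3$. The Paley–Zygmund inequality gives $\mathbb P(Y>1/4)\ge\frac16\big(\frac{13}{16}\big)^2>0.1$.

A class of $A_j$ lies in $A_{j+1}$ with probability $1/q$, and two distinct classes both do so with probability at most $1/q^2$. Therefore

$$\mathbb EZ^2\le16\Big(\frac1q+\frac{S^2}{q^2}\Big)+\frac1{3q}\le\frac{17(1+S^2)}q,$$

and $|Z|>(1+|S|)/10$ has probability at most $1700/q<0.05$.

For large $K$ we thus have $u^Ty>1/8-|S|/10$ with probability above $0.05$. Since the light side has probability at most $0.04$,

$$\beta\ge\frac18-\frac{|S|}{10}. \tag{5}$$

Now suppose that the input leaves at $t$ and that level $j$ is not named. Then the support of $u$ lies in $A_{j+1}$, so

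$$\beta\le u^Ty\le4|S|+\frac5{\sqrt K}. \tag{6}$$

For large $K$, inequalities (5) and (6) imply $|S|\ge1/40$, and then $|\beta|\le5|S|$. This proves the claim and completes Step 4.

**Conclusion.** By Step 4, the expected number of levels $1\le j<m$ that are named or located is at least $(m-1)\delta^2/2$. By Steps 2 and 3, it is at most $2k+2m/N\le2k+1$. Hence $m=O(k)$. ∎

## 6. Concluding remarks

We have measured in three ways the cost of imitating multinomial logistic regression with a randomized classification tree. First, the depth must be $(1-\varepsilon)K$ up to a logarithmic term. Second, the minimum $l_0$ "norm" is $K^{(1/2+o(1))\ln K}$. The tolerance $\varepsilon$ affects only the second-order term of its logarithm, and dense splits improve neither of the first two terms. Third, the range of the logits decides whether the cost is polynomial.

Several questions remain open. We have not determined the constant in Proposition 5, and the two constructions suggest that it may be 1. Our lower bounds use as many features as classes, so the case of few features and many classes, typical of the hierarchical softmax, needs a separate analysis. The bounds are also worst-case over the inputs, and it would be useful to know which data distributions allow smaller trees.
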